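# Performative Prediction on Large Random Networks: The Accuracy–Welfare Front and a Barrier for Stable Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A public forecast can persuade interdependent agents to cooperate, but it may have to be wrong to do so. Góis et al. (2025) identified this trade-off in a networked collective risk dilemma with Bayesian trust, and estimated it numerically on small graphs. We determine it exactly on Erdős–Rényi networks, in the limit where first the population and then the mean degree $d$ grow, allowing forecasts to mix several scenarios. The front is given by a rate–distortion formula. Collective success has a sharp threshold at a cost-to-risk ratio of order $1/\ln d$. For ratios well above $1/\sqrt d$ and well below $1/\ln d$, a predictor with unlimited computation can make almost every group succeed, predict almost every action correctly, and keep almost everyone's trust forever. In the same range, almost every group fails under any *stable* predictor, meaning one for which a random extra link changes a vanishing fraction of predictions. This class contains bounded-depth graph neural networks over bounded horizons. In that range, welfare is limited by the kind of predictor used, and costs asymptotically nothing in accuracy.

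## 1 INTRODUCTION

Performative prediction concerns forecasts that change the outcome being forecast (Perdomo et al., 2020). When the predicted agents depend on each other, a forecast also acts as a mechanism. A person asked to pay for a common good cares whether her contribution will be decisive, and a forecast of her neighbours' behaviour bears on exactly that.

Góis et al. (2025) model this with a collective risk dilemma (CRD; Milinski et al., 2008) on a graph. Agents best-respond to a public forecast and trust it according to its record. The authors prove that accuracy and welfare can conflict, analyse optimal policies on a three-node path, and estimate a Pareto front by training neural predictors on twenty nodes. They also observe that a graph neural network (GNN) alone fails to promote cooperation.

Two questions remain. What is the best trade-off that any predictor can reach on a large network? Can a learned predictor reach it? Both are hard because groups overlap. An agent is decisive only when an exact number of her neighbours cooperate, and a single public forecast must make this plausible to many agents at once.

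We answer the first question on Erdős–Rényi networks of large mean degree $d$, and the second for a broad class of predictors. We keep the payoffs, best responses and trust updates of Góis et al., and allow mixtures of their forecasts. Let $T$ be the required fraction of cooperators, $\theta$ the cost-to-risk ratio, and $h$ the binary entropy in nats. Our contributions are:

- We determine the asymptotic region of attainable cooperation and error. The upper bound holds for every forecast and every state of trust. A policy that repeats one forecast from the second round onwards matches it (Theorem 3.2).
- We show that collective success has a sharp threshold at $\theta=2h(T)/(T\ln d)$. If $d^{-1/2}\ll\theta\ll1/\ln d$, success is compatible with vanishing error (Corollary 3.3).
- We prove that a stable algorithm can make only an $O(1/\sqrt d)$ fraction of agents decisive in one scenario. Coin flips achieve the same order, whereas the optimum is asymptotically $2h(T)/\ln d$. Stable predictors therefore fail once $\theta\gg d^{-1/2}$ (Theorem 4.2).

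## 2 A MODEL FOR FORECASTS IN LARGE GROUPS

There are $n$ agents on a graph $\mathcal G$. Agent $i$ has neighbours $\mathcal N(i)$ and degree $d_i$. In each round she cooperates ($y_i=1$) or defects ($y_i=0$). Her group $\mathcal N(i)\cup\{i\}$ succeeds if it has at least $\lceil T(d_i+1)\rceil$ cooperators, where $T\in(0,1)$. From a unit endowment, she pays $c$ to cooperate and loses $r$ in expectation if her group fails. We write $\theta=c/r\in(0,1)$.

**Definition 2.1.** (Pivotal agents) Let $K_i=\lceil T(d_i+1)\rceil-1$. For a profile $x\in\{0,1\}^n$, the margin of $i$ and the set of pivotal agents are
$$R_i(x)=\sum_{j\in\mathcal N(i)}x_j-K_i,\qquad \mathrm{Piv}(x)=\{i:R_i(x)=0\}.$$

Cooperating gains $r-c$ for a pivotal agent and loses $c$ for any other.

### 2.1 Agent Model

A *forecast* is a public distribution $\mu$ on $\{0,1\}^n$. Góis et al. use *product forecasts*, whose coordinates are independent. We also allow mixtures of these, which describe several scenarios with their probabilities.

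Each agent has an internal model in which her neighbours cooperate independently with probability $\alpha\in(0,1)$. It gives her probability $g_i=\mathbb P(\mathrm{Bin}(d_i,\alpha)=K_i)$ of being pivotal. With trust $\tau_i$ in the forecast, she cooperates if and only if
$$\tau_i\,\mu(R_i=0)+(1-\tau_i)\,g_i>\theta. \tag{1}$$
Trust starts at $\tau_0\in(0,1)$. After outcome $y$, Bayes' rule multiplies the odds $\tau_i/(1-\tau_i)$ by
$$\frac{\mu\big(x_{\mathcal N(i)}=y_{\mathcal N(i)}\big)}{\prod_{j\in\mathcal N(i)}\alpha^{y_j}(1-\alpha)^{1-y_j}}. \tag{2}$$
A *policy* chooses each round's forecast, knowing $\mathcal G$ and the history.

### 2.2 Accuracy and Welfare on Random Networks

A bar denotes the average of a vector's coordinates. A round has *cooperation* $\bar y$ and *error* $\mathbb E_{x\sim\mu}\|x-y\|_1/n$. Its *success* $S$ is the fraction of successful groups. Welfare per agent is $1-r(1-S)-c\bar y$.

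Throughout, each pair of agents is linked independently with probability $d/n$, and $T,\alpha,\tau_0$ are fixed. "For large $d$, w.h.p." means that for every sufficiently large fixed $d$, the probability tends to one as $n\to\infty$. We write $o_d(1)$ for quantities that vanish when $d\to\infty$ afterwards. The relations $\ll$ and $\gg$ refer to the same limit. Constants $C$ never depend on $d$ or $n$.

On these networks cooperation essentially determines welfare. By Lemma A.1, $S\ge1-C/d$ when $\bar y$ exceeds $T$ by a constant, and $S\le C/d$ when it falls short by a constant. The efficient way to succeed is thus to have $\bar y$ just above $T$.

## 3 THE ACCURACY–WELFARE FRONT

### 3.1 Attainable Outcomes

**Definition 3.1.** (Attainable region) For $\lambda>0$, let $\mathcal F_\lambda$ be the set of $(\rho,\varepsilon)\in[0,1]^2$ for which there are $\kappa\in[0,1]$ and $\{0,1\}$-valued random variables $X,Y$ with
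$$\mathbb EX=T,\qquad \mathbb EY=\rho,\qquad \kappa\,\mathbb P(X\ne Y)\le\varepsilon,\qquad \lambda\rho\le\kappa\,H(X\mid Y). \tag{3}$$

Here $Y$ represents a random agent's action and $X$ her action in a forecast scenario. The number $\kappa$ is the total weight of the scenarios used for persuasion.

**Theorem 3.2.** (Exact front) *Fix $\lambda,\eta>0$.*

*(a) For large $d$ and $\theta\ge2\lambda/\ln d$, w.h.p. every forecast, at every trust vector, yields a pair (cooperation, error) within distance $\eta$ of $\mathcal F_\lambda$.*

*(b) Let $(\rho,\varepsilon)\in\mathcal F_\lambda$. There is $C$ such that for large $d$ and $C/\sqrt d\le\theta\le2\lambda/\ln d$, w.h.p. some policy has the following properties.*

- *In every round $t\ge2$, cooperation is within $\eta$ of $\rho$ and error is at most $\varepsilon+\eta$.*
- *The trust of all but $\eta n$ agents converges to one.*
- *From round 2 it repeats a single mixture of $O(\ln d)$ product forecasts.*

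*(Proof in Appendices B and C.)*

The last constraint in (3) is an entropy budget. An agent is pivotal by chance with probability of order $d^{-1/2}$, so making her pivotal uses $\frac12\ln d$ nats of freedom. A scenario with a prescribed relation to the real outcome offers $nH(X\mid Y)$ nats. Each of the $\rho n$ cooperators must be pivotal with probability above $\theta$.

The policy in (b) divides the cooperators into $O(\ln d)$ blocks and builds one scenario for each block. It puts the remaining weight near the real outcome, which preserves trust.

### 3.2 A Threshold for Collective Success

For $0<\lambda<h(T)/T$, let $\varepsilon^*(\lambda)$ be the unique solution in $(0,2T(1-T))$ of
$$T\,h\!\Big(\frac{\varepsilon}{2T}\Big)+(1-T)\,h\!\Big(\frac{\varepsilon}{2(1-T)}\Big)=\lambda T. \tag{4}$$

**Corollary 3.3.** (Threshold and price in accuracy) *Fix $\eta>0$. The following hold for large $d$, w.h.p.*

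1. *If $\theta=2\lambda/\ln d$ with fixed $\lambda>h(T)/T$, every forecast at every trust vector has $S\le C/d$.*
2. *If $\theta=2\lambda/\ln d$ with fixed $\lambda<h(T)/T$, some policy has $S\ge1-C/d$, cooperation at most $T+\eta$ and error at most $\varepsilon^*(\lambda)+\eta$ in all rounds $t\ge2$. Conversely, cooperation within a sufficiently small constant of $T$ forces error at least $\varepsilon^*(\lambda)-\eta$.*
3. *If $d^{-1/2}\ll\theta\ll1/\ln d$, some policy has $S\ge1-C/d$, cooperation at most $T+\eta$ and error at most $\eta$ in all rounds $t\ge2$.*

*(Proof in Appendix D.)*

For $T=1/2$, the threshold is $\theta=4/\log_2d$. Below it, the least error of efficient success solves $h(\varepsilon)=\frac14\theta\ln d$.

### 3.3 Forecasts without Mixing

Mixtures are needed for these results.

**Proposition 3.4.** (Product forecasts) *For large $d$, w.h.p.:*

1. $\max_x|\mathrm{Piv}(x)|=(2h(T)+o_d(1))\,n/\ln d$.
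2. *If $\theta\ge C/\sqrt d$, every product forecast at every trust vector has cooperation at most $C/\ln(\theta\sqrt d)$.*

*(Proof in Appendix D.)*

With binary predictions and full trust, the cooperators are exactly the pivotal agents. Part 1 therefore gives the maximum cooperation in the "simple controllable setting" of Góis et al.

## 4 LEARNED PREDICTORS

The scenarios in Theorem 3.2 come from an existence proof. We now ask which predictors can find them. An *algorithm* is a sequence of maps $\mathcal A_n(\mathcal G,\omega)\in\{0,1\}^n$, where the seed $\omega$ is independent of $\mathcal G$.

**Definition 4.1.** (Stability) An algorithm is *stable* if, for a uniformly random pair of agents $e$,
$$\Lambda_n:=\mathbb E\,\|\mathcal A_n(\mathcal G+e,\omega)-\mathcal A_n(\mathcal G,\omega)\|_1=o(n).$$
A policy is *stable in round $t$* if a sample from its round-$t$ forecast can be generated by a stable algorithm.

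This is sublinear average sensitivity (cf. Varma and Yoshida, 2021). It is unrelated to performative stability and puts no limit on running time.

**Theorem 4.2.** (Barrier for stable predictors) *There is $C$, depending only on $T$ and $\alpha$, such that for large $d$ every stable algorithm satisfies*
$$|\mathrm{Piv}(\mathcal A_n(\mathcal G,\omega))|\le Cn/\sqrt d\quad\text{w.h.p.}$$
*If a policy is stable in round $t$, its expected cooperation and expected success in that round are at most $C/(\theta\sqrt d)+o(1)$. (Proof in Appendix E.)*

The first bound has the optimal order. By the local limit theorem, independent $\mathrm{Bernoulli}(T)$ coordinates make $\Omega(n/\sqrt d)$ agents pivotal.

**Proposition 4.3.** (Examples) *The bounds of Theorem 4.2 on cooperation and success apply to:*

1. *Forecasts sampled by $D$ layers of message passing, in any round $t$ with $d^{\,t(D+1)}=o(n)$. Inputs may include past actions, identifiers, and private or shared randomness. Weights are independent of $\mathcal G$.*
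2. *The same forecasts with weights fitted to $\mathcal G$, if $t$ and $D$ are fixed and there are no identifiers.*
3. *Product forecasts obtained by clipping to $[0,1]^n$ a polynomial map $F$ of the edge indicators, of degree $o(n)$, with $\mathbb E\|F\|_2^2=O(n)$.*

*(Proof in Appendix E.)*

Góis et al. attribute the failure of their GNN to its treating identical nodes identically. On large random networks, an obstruction remains even after symmetry is broken. The table summarizes the results, with "fail" meaning that success tends to zero.

| Cost-to-risk ratio | Product forecasts | Stable policies | Best policy |
|---|---|---|---|
| $d^{-1/2}\ll\theta\ll1/\ln d$ | fail | fail | efficient success, error $\to0$ |
| $\theta=2\lambda/\ln d$, $\lambda<h(T)/T$ | fail | fail | efficient success, error $\to\varepsilon^*(\lambda)$ |
| $\theta=2\lambda/\ln d$, $\lambda>h(T)/T$ | fail | fail | fails |

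## 5 RELATED WORK

The closest work is Góis et al. (2025). The game and the trust model are theirs, as is the idea of building trust by forecasting universal defection. Perdomo (2025) shows that calibrated performative forecasts can be found efficiently and can still be poor. Anagnostides et al. (2026) study the worst-case complexity of performative prediction, and Gilboa and Nisan (2022) that of equilibria in networked public goods games. We know of no earlier exact accuracy–welfare front for large networks of predicted agents.

Pivotality is a classical explanation of contribution to threshold public goods (Palfrey and Rosenthal, 1984). Square-root bounds on influence hold under independence (Al-Najjar and Smorodinsky, 2000). Theorem 4.2 obtains a square-root bound with stability in place of independence. In persuasion, Jain and Perchet (2024) study forecasts constrained by calibration. Le Treust and Tomala (2019) derive an entropy constraint from a noisy channel, whereas ours comes from overlapping groups.

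Making many agents pivotal is a discrepancy problem, close to the symmetric binary perceptron (Aubin et al., 2019) and to the discrepancy of random matrices (Altschuler and Niles-Weed, 2022). Like those works we use the second moment method. We combine it with concentration, following Frieze (1990).

Theorem 4.2 belongs to the overlap gap method of Gamarnik and Sudan (2017), which Gamarnik et al. (2022) applied to the symmetric perceptron. We borrow the ladder of solutions from Wein (2022) and Bresler and Huang (2021), and a correlation inequality from Huang and Sellke (2025). Huang, Sellke and Sun (2026) study the margin distributions reachable by Lipschitz algorithms in dense perceptron models. Our argument concerns sparse graphs and the mass at a single integer. Its new step is to run a separate ladder at every resolution, with losses small enough to multiply to a constant.

## 6 DISCUSSION

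The forecasts of Corollary 3.3(3) are accurate about almost every individual and are trusted by almost everyone. They are not calibrated: they work by overstating the chance that an agent is decisive. Monitoring individual accuracy and trust is therefore not enough to rule out steering.

The results have limits. They concern Erdős–Rényi networks and myopic agents with a common internal model. Convergence in $d$ is slow, so the formulas are not numerical predictions for small or scale-free graphs. Theorem 4.2 does not cover all polynomial-time algorithms, or message passing over very long horizons. Whether these can beat $d^{-1/2}$ is open.

## 7 CONCLUSION

On large random networks, the power of a public forecast in the CRD is governed by one entropy constraint, which gives both the accuracy–welfare front and the threshold for collective success. Over a wide range of costs, accuracy and welfare are asymptotically compatible. Attaining both there requires forecasts that mix scenarios and are highly sensitive to individual links.

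---

# Supplementary Materials

## A BASIC ESTIMATES

Put $\gamma_0=\min(T,1-T)/4$ and note that $|K_i-Td_i|\le1$. In failure probabilities written $e^{-\Omega(n)}$, the rate may depend on $d$.

**Overlapping neighbourhoods.** Attach an independent random object to each pair of agents. Suppose $Z_i\ge0$ depends only on the pairs containing $i$. Each object affects at most two of the $Z_i$, so Finner's (1992) inequality gives
$$\mathbb E\prod_iZ_i\le\prod_i(\mathbb EZ_i^2)^{1/2}. \tag{5}$$
In particular, if $N$ agents each have an event of this kind with probability at most $p$, then
$$\mathbb P(\text{at least }u\text{ occur})\le\binom Nu p^{u/2}. \tag{6}$$
For fixed $p>0$, at most $3\sqrt p\,N$ of them occur, except with probability exponentially small in $N$.

**Bernoulli sums.** Let $q$ be the mass function of an integer plus a sum of independent Bernoulli variables with total variance $V$. Its characteristic function has modulus at most $e^{-2V\xi^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion gives, for all integers $z,a$,
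$$q(z)\le CV^{-1/2},\qquad|2q(z)-q(z+a)-q(z-a)|\le Ca^2V^{-3/2}. \tag{7}$$

**One neighbourhood.** Given that $i$ has a specified number (at most $2d$) of neighbours in a fixed set of $\Omega(n)$ agents, these neighbours form a uniform sample without replacement. This is within total variation $o(1)$ of an independent sample as $n\to\infty$. That error is negligible against any positive function of $d$, so we treat such samples as independent.

Suppose a fixed profile $x$ has a constant fraction of $n$ zeros, and likewise of ones, outside a set $U$. Conditionally on the edges from $i$ to $U$,
$$\mathbb P(R_i(x)=z)\le C/\sqrt d\quad\text{for every }z. \tag{8}$$
Indeed, the number of neighbours outside $U$ lies in $[d/C,2d]$ except with probability $e^{-d/C}$. Conditioning on it fixes $K_i$, and (7) applies.

**Lemma A.1.** (Sampling) *Fix $\gamma\in(0,1)$. For large $d$, with probability at least $1-e^{-n}$, the following holds for every profile $x$. All but $C_\gamma n/d$ agents satisfy*
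$$|d_i-d|\le\gamma d,\qquad|R_i(x)-(\bar x-T)d|\le\gamma d.$$

*Proof.* For fixed $x$ and $i$, Chernoff bounds give failure probability $p\le e^{-d/C}$. By (6), the probability that some $x$ has $u$ failures is at most $4^np^{u/2}$. Take $u=\lceil C_\gamma n/d\rceil$. ∎

By (7), $g_i\le C/\sqrt d$ when $d_i\ge d/2$. So for $\theta\ge C/\sqrt d$, rule (1) and Lemma A.1 give, at any trust vector,
$$\text{all but }Cn/d\text{ cooperators have }\mu(R_i=0)>\theta. \tag{9}$$

## B NO FORECAST BEATS THE FRONT

For profiles $x,y$, let $H(x\mid y)$ be the conditional entropy of $x_j$ given $y_j$ for a uniform index $j$. Given $\gamma\in(0,\gamma_0]$, call $x$ *balanced* if $|\bar x-T|\le\gamma$.

**Lemma B.1.** (Entropy budget) *Fix $\gamma$ and an integer $L$. For large $d$, w.h.p. all profiles $y,x^1,\dots,x^L$ satisfy*
$$\frac{\ln d}{2n}\Big|\bigcup_l\mathrm{Piv}(x^l)\Big|\le h(\bar y)+\gamma+\sum_{l:\ x^l\text{ balanced}}H(x^l\mid y).$$

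*Proof.* By Lemma A.1, each unbalanced profile has $O(n/d)$ pivotal agents. It therefore suffices to prove the bound with $\gamma/2$ in place of the additive $\gamma$, for tuples of at most $L$ balanced profiles.

Fix $y$ and such a tuple. Set
$$E=h(\bar y)+\gamma/2+\sum_lH(x^l\mid y),\qquad u=\lceil2En/\ln d\rceil.$$
Then $u/n=o_d(1)$ uniformly. Fix a set $U$ of size $u$ and condition on the edges inside it. The events $i\in\bigcup_l\mathrm{Piv}(x^l)$, for $i\in U$, are now independent. By (8), each has probability at most $LC/\sqrt d$. So the union has at least $u$ elements with probability at most
$$\binom nu\Big(\frac{LC}{\sqrt d}\Big)^u\le\Big(\frac{eLCn}u\Big)^ue^{-En}\le e^{-En+\gamma n/4}.$$

There are at most $e^{nh(\bar y)}$ profiles with a given mean. Given $y$, there are at most $e^{nH(x\mid y)}$ profiles $x$ with given joint frequencies. Hence the sum of $\exp(-nh(\bar y)-n\sum_lH(x^l\mid y))$ over all choices is polynomial in $n$. The total failure probability is at most $\mathrm{poly}(n)\,e^{-\gamma n/4}$. ∎

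**Proof of Theorem 3.2(a).** Take $L=\lceil2/\gamma\rceil$ and a graph satisfying (9) and Lemma B.1. Let $\mu$ induce the outcome $y$ with error $\varepsilon$.

Let $\kappa$ be the $\mu$-probability of the balanced profiles. Put $(X,Y)=(x_j,y_j)$, where $j$ is uniform and $x$ is drawn from $\mu$ conditioned on being balanced. If $\kappa=0$, take instead an independent $X$ of mean $T$. Then
$$|\mathbb EX-T|\le\gamma,\qquad\mathbb EY=\bar y,\qquad\kappa\,\mathbb P(X\neq Y)\le\varepsilon.$$

Draw $x^1,\dots,x^L$ independently from $\mu$ and take expectations in Lemma B.1. By (9) and concavity of conditional entropy,
$$\frac{\ln d}2\Big(\bar y-\frac Cd\Big)\Big(1-\Big(1-\frac{2\lambda}{\ln d}\Big)^L\Big)\le\ln2+\gamma+L\kappa H(X\mid Y).$$
The left side is $L\lambda\bar y-o_d(1)$. Thus $\lambda\bar y\le\kappa H(X\mid Y)+\gamma$ for large $d$.

So $(\bar y,\varepsilon)$ satisfies (3) with two constraints relaxed by $\gamma$. The relaxed regions are compact and decrease to $\mathcal F_\lambda$ as $\gamma\downarrow0$. For small $\gamma$ they lie within $\eta$ of it. ∎

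## C ATTAINING THE FRONT

### C.1 A Scenario for One Block

**Lemma C.1.** (Existence of scenarios) *Let $(X,Y)$ take all four values with positive probability, with $\mathbb EX=T$ and $\mathbb EY=\rho$. Fix $0<\beta<H(X\mid Y)$ and $\eta\in(0,1)$. Let $y^*$ be a fixed profile with $\lfloor\rho n\rfloor$ ones, and $U$ a fixed subset of its support with $n/d\le|U|\le2\beta n/\ln d$.*

*For large $d$ there is a profile $x$, determined by the edges meeting $U$, such that the joint frequencies of $(x,y^*)$ are within $O(1/n)$ of the law of $(X,Y)$, and w.h.p. $|U\setminus\mathrm{Piv}(x)|\le\eta|U|$.*

*Proof.* For $a\in\{0,1\}$, put $p_a=\mathbb P(X=1\mid Y=a)$ and $W_a=\{j\notin U:y^*_j=a\}$. Fix $x$ on $U$ with $\lfloor p_1|U|\rfloor$ ones. Let $\mathcal X$ be the set of extensions with $\lfloor p_a|W_a|\rfloor$ ones in each $W_a$. These have the required frequencies, and $\ln|\mathcal X|=n(H(X\mid Y)-o_d(1))$.

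*Usable agents.* For $i\in U$, let $D_{ia}=|\mathcal N(i)\cap W_a|$ and
$$z_i=\sum_{j\in\mathcal N(i)\cap U}x_j+p_0D_{i0}+p_1D_{i1}-K_i.$$
We have $z_i=\sum_{j\in\mathcal N(i)}b_j+O(1)$, for fixed numbers $|b_j|\le1$ with $\sum_jb_j=O(1)$. Hence $\mathbb Ez_i^2\le3d$.

Call $i$ *usable* if $|z_i|\le A\sqrt d$ and $d/A\le D_{i0},D_{i1}\le2d$. For a large constant $A$, an agent is unusable with probability at most $(\eta/6)^2$. By (6), w.h.p. the usable set $U'$ has size $m\ge(1-\eta/2)|U|$.

Condition on the edges inside $U$ and on all $D_{ia}$. The neighbourhoods of agents in $U'$ are then independent. The probability $q_i=\mathbb P(R_i(x)=0)$ is the same for every $x\in\mathcal X$. The local limit theorem gives $1/(C\sqrt d)\le q_i\le C/\sqrt d$.

*Second moment.* Let $Z$ count the $x\in\mathcal X$ with $U'\subseteq\mathrm{Piv}(x)$. For independent uniform $x,x'\in\mathcal X$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E_{x,x'}\prod_{i\in U'}\Gamma_i,\qquad\Gamma_i=\frac{\mathbb P(R_i(x)=R_i(x')=0)}{q_i^2}.$$
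Each of the four cells $\{j\in W_a:x_j=b\}$ has at least $n/C$ elements. Let $f_{ab}$ be the mean of $x'$ on that cell. Fix a small $\sigma>0$, independent of $d$, and consider three cases.

1. *All $|f_{ab}-p_a|\le\sigma$.* Up to a shift, $(R_i(x),R_i(x'))$ is a sum of $\Theta(d)$ independent vectors in $\{0,1\}^2$, each taking every value with probability at least $1/C$. Its mean is $(z_i,z_i)$, its two variances equal some $V_i=\Theta(d)$, and its correlation is $\chi=O(\sigma)$. Its characteristic function has modulus at most $e^{-d|\xi|^2/C}$ on $[-\pi,\pi]^2$, so the local limit theorem holds uniformly by Fourier inversion. It gives
$$\Gamma_i=\frac{1+o_d(1)}{\sqrt{1-\chi^2}}\exp\Big(\frac{z_i^2}{V_i}\cdot\frac\chi{1+\chi}\Big)\le e^{\eta^2/8}$$
for small $\sigma$ and large $d$. This case contributes at most $e^{\eta^2m/8}$.

2. *Every $f_{ab}$ is within $\sigma$ of $\{0,1\}$.* Given $x$, there are at most $16e^{nh(\sigma)}$ such $x'$. Also $\prod_i\Gamma_i\le\prod_iq_i^{-1}\le e^{n(\beta+o_d(1))}$. Choose $\sigma$ with $h(\sigma)<H(X\mid Y)-\beta$. After division by $|\mathcal X|$, this case contributes $o(1)$ for large $d$.

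3. *Neither holds.* Some cell has $f_{ab}\in[\sigma,1-\sigma]$. Reveal the cell of each neighbour of $i$, which determines $R_i(x)$. Except with probability $e^{-d/C}$, at least $d/C$ neighbours lie in that cell. Then (7) bounds the conditional probability of $R_i(x')=0$ by $C_\sigma/\sqrt d$. So $\Gamma_i\le C'_\sigma$ and $\prod_i\Gamma_i\le e^{o_d(1)n}$. By Hoeffding's inequality for sampling without replacement, case 1 fails with probability at most $8e^{-\sigma^2n/C}$. This case also contributes $o(1)$ for large $d$.

By Cauchy–Schwarz, $\mathbb P(Z>0)\ge\frac12e^{-\eta^2m/8}$.

*Concentration.* Let $F=\max_{x\in\mathcal X}|U'\cap\mathrm{Piv}(x)|$. Changing one of the $m$ independent neighbourhoods changes $F$ by at most one. The bounded differences inequality gives
$$\mathbb P(Z>0)=\mathbb P(F=m)\le e^{-2(m-\mathbb EF)^2/m}.$$
Hence $m-\mathbb EF\le\eta m/4+O(\sqrt m)$. Applying the inequality to the lower tail gives $F\ge(1-\eta/2)m$ w.h.p. Take $x$ to be the first maximizer in a fixed order. ∎

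### C.2 Proof of Theorem 3.2(b)

**Strict constraints.** Suppose first that $\rho>0$, and take $\kappa,X,Y$ as in (3). We make three arbitrarily small changes.

- Reset $Y$ to zero independently with small probability. This lowers $\rho$ and does not lower $H(X\mid Y)$.
- Mix the joint law with the product of its marginals. This gives full support and does not lower $H(X\mid Y)$.
- Lower $\kappa$ slightly.

We may thus assume full support, $0<\kappa<1$, and $\lambda\rho/\kappa<\beta<H(X\mid Y)$ for some $\beta$.

**The policy.** Put $\alpha_+=\max(\alpha,1-\alpha)$. Choose positive constants $\xi<\eta/2$, then $\zeta$, then $\eta'$, such that
$$(1-\xi)\,\xi^\zeta>\alpha_+,\qquad\eta'<\min(\zeta/30,\eta/10).$$
For a profile $y$, let $\nu_y$ be the product forecast that flips each coordinate of $y$ with probability $\xi$.

Fix $y^*$ with $\lfloor\rho n\rfloor$ ones. Divide its support into $L=\lceil\rho\ln d/(2\beta)\rceil+1$ nearly equal blocks $U_l$. Let $x^l$ be the profile that Lemma C.1 gives for $U_l$ with tolerance $\eta'/2$. Announce $\nu_{\mathbf 0}$ in round 1, and in every later round announce
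$$\mu=\frac\kappa L\sum_{l=1}^L\delta_{x^l}+(1-\kappa)\,\nu_{y^*}.$$
Since $\kappa\beta>\lambda\rho$, the ratio $(\kappa/L)/\theta$ is at least a constant greater than one for large $d$.

**Exceptional agents.** Let $E_0$ consist of:

- agents of degree below $d/2$;
- agents in some $U_l\setminus\mathrm{Piv}(x^l)$;
- agents with $y_i^*=0$ who are pivotal in some $x^l$.

W.h.p. the first class has $O(n/d)$ members and the second at most $\eta'n/2$. For the third, condition on the edges meeting $U_l$, which fixes $x^l$. By (8) and (6), w.h.p. only $O(d^{-1/4}n)$ agents outside $U_l$ are pivotal in $x^l$. Since $L=O(\ln d)$, we get $|E_0|\le\eta'n$ w.h.p.

Starting from $E_0$, repeatedly add any agent with more than $\zeta d/2$ neighbours in the current set. Call the result $E$. If $u=\lceil\eta'n\rceil$ agents were added, some set of $2u$ agents would span at least $u\zeta d/2$ edges. This has probability at most
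$$2^n\big(4eu/(\zeta n)\big)^{u\zeta d/2}=o(1)$$
for large $d$. Hence $|E|\le3\eta'n$ w.h.p. Every $i\notin E$ has $d_i\ge d/2$ and at most $\zeta d_i$ neighbours in $E$.

**Dynamics.** For $i\notin E$, (7) shows that $g_i$, $\nu_{\mathbf 0}(R_i=0)$ and $\nu_{y^*}(R_i=0)$ are all at most $C/\sqrt d\le\theta$. So every agent outside $E$ defects in round 1, and those with $y^*_i=0$ defect in all rounds.

Call $\mathbf 0$ the target of round 1 and $y^*$ the target of later rounds. Suppose that all agents outside $E$ play the target in some round. Whatever the agents in $E$ do, the factor (2) for $i\notin E$ is at least
$$(1-\kappa)\big((1-\xi)\xi^\zeta/\alpha_+\big)^{d_i}\ge e^{d/C}.$$

After round 1, therefore, $\tau_i\kappa/L>\theta$ for all $i\notin E$. Such an agent with $y_i^*=1$ is pivotal in her block's scenario, so she cooperates by (1). By induction, all agents outside $E$ play $y^*$ in every round $t\ge2$, and their trust increases to one.

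Cooperation is within $3\eta'+1/n$ of $\rho$. The error is at most
$$\kappa\,\mathbb P(X\ne Y)+\xi+3\eta'+O(1/n)\le\varepsilon+\eta.$$
If $\rho=0$, the same argument applies with $\kappa=0$, $y^*=\mathbf 0$ and no blocks. ∎

## D THRESHOLDS AND PRODUCT FORECASTS

**Proof of Corollary 3.3.** Every point of $\mathcal F_\lambda$ has $\rho\le h(T)/\lambda$. Part 1 follows from Theorem 3.2(a) and Lemma A.1.

Let $\phi(\varepsilon)$ be the left side of (4). It is concave, and it increases strictly from $0$ to $h(T)$ on $[0,2T(1-T)]$. If $\mathbb EX=\mathbb EY=T$ and $\mathbb P(X\ne Y)=p$, then $H(X\mid Y)=\phi(p)$. Concavity gives $\kappa\phi(p)\le\phi(\kappa p)$. Hence $(T,\varepsilon)\in\mathcal F_\lambda$ exactly when $\varepsilon\ge\varepsilon^*(\lambda)$. Since $\mathcal F_\lambda$ is closed, Theorem 3.2(a) gives the converse in part 2.

For the policy, take $\kappa=1$ and $p$ slightly above $\varepsilon^*(\lambda)$. The entropy constraint is then strict, so it survives a small change of $Y$ that raises $\rho$ above $T$. Apply Theorem 3.2(b) with tolerance below $(\rho-T)/2$, and then Lemma A.1.

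For part 3, use the same construction with a small fixed $\lambda$, noting that $\varepsilon^*(\lambda)\to0$ as $\lambda\to0$. ∎

**Proof of Proposition 3.4.** For the upper bound in part 1, use Lemma B.1 with $L=1$, $y=\mathbf 0$ and small $\gamma$. For the lower bound, use Lemma C.1 with independent $X,Y$, with $\beta$ close to $h(T)$, and with small $\eta$.

For part 2, let $\mu$ be a product forecast with $\mu(R_i=0)>\theta$. By (7), $R_i$ has variance at most $C/\theta^2$ under $\mu$. A sum of independent Bernoulli variables is unimodal, with mode within one of its mean (Darroch, 1964). Every integer between zero and the mode has mass above $\theta$, so the mean of $R_i$ is at most $1+1/\theta$ in absolute value. By Chebyshev's inequality, $\mu(|R_i|\le C/\theta)\ge1/2$. Hence some profile $x$ has $|R_i(x)|\le C/\theta$ for at least half of these agents.

If $|\bar x-T|>\gamma_0$, Lemma A.1 allows only $O(n/d)$ agents with such a margin. For a fixed $x$ with $|\bar x-T|\le\gamma_0$, (8) gives each agent probability at most $C'/(\theta\sqrt d)\le(\theta\sqrt d)^{-1/2}$, once $\theta\sqrt d$ exceeds a large constant. By (6), the probability that some such $x$ has at least $8n/\ln(\theta\sqrt d)$ of these agents is at most $4^ne^{-2n}$. Combining this with (9) proves the claim. ∎

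## E THE BARRIER FOR STABLE PREDICTORS

We compare the number of margins in a window with the number in its middle third. For the output of a stable algorithm, the middle third turns out to hold little more than its share, at every scale.

### E.1 A Test at One Scale

For $J$ a power of three, let $I_J=\{z\in\mathbb Z:|z|<J/2\}$. Fix $J$ with $3\le J\le\sqrt d/100$, and put
$$w=J/\sqrt d,\qquad\delta=w^{6/5},\qquad\eta=w^{1/10},\qquad f=\frac\eta4\Big(3\cdot\mathbf 1_{I_{J/3}}-(1+\eta)\mathbf 1_{I_J}\Big).$$
Then $d^{-3/5}\le\delta\le1/100$. Let $v_0=\frac14\min\{p(1-p):|p-T|\le\gamma_0\}$. Constants in E.1 and E.2 depend only on $T$.

Since $|f|\le\frac\eta2\mathbf 1_{I_J}$, we have
$$e^f\le1+f+f^2\le1+\frac\eta4\big(3\cdot\mathbf 1_{I_{J/3}}-\mathbf 1_{I_J}\big).$$
Let $Z$ be an integer plus a sum of independent Bernoulli variables, with variance at least $v_0\delta d$ and mass function $q$. By (7),
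$$3q(I_{J/3})-q(I_J)=\sum_{z\in I_{J/3}}\big(2q(z)-q(z+J/3)-q(z-J/3)\big)\le Cw^3\delta^{-3/2}=C\delta.$$
Therefore
$$\mathbb Ee^{f(Z)}\le e^{C_1\delta}. \tag{10}$$

Call $x$ *peaked* on a graph if
$$\frac1n\sum_if(R_i(x))>C_2\,\delta\ln(1/\delta),$$
where $C_2\ge1$ is a constant chosen below.

**Lemma E.1.** (No peaks) *For large $d$ and every such $J$, the output of a stable algorithm is peaked with probability $o(1)$.*

### E.2 Proof of Lemma E.1

Suppose that along a subsequence the output is peaked with probability at least $p_0>0$.

**Step 1: a path of peaked outputs.** Put
$$s=(n\max(\Lambda_n,1))^{-1/2},\qquad k=\lceil1/\delta\rceil,\qquad\Delta=\lceil\delta/s\rceil,\qquad M=2k\Delta=o(n).$$
Let $\mathcal G_0,\dots,\mathcal G_M$ be the stationary reversible chain that resamples each pair with probability $s$ at each step. Run the algorithm on all these graphs with the same seed.

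Resampling the pairs one at a time shows that consecutive outputs are at expected Hamming distance at most $sdn\Lambda_n=o(n)$. Call a step *good* if both outputs are peaked and their distance is at most $\delta n$. The transition kernel is positive semidefinite, so, given $\omega$, the two events of being peaked are nonnegatively correlated. By Jensen's inequality, a step is good with probability at least $p_0^2-o(1)$.

We now use the correlation argument of Huang and Sellke (2025). For fixed $\omega$, the kernel restricted to good steps is a self-adjoint operator $Q$ on $L^2$ of the graph law. Since $M$ is even, the spectral theorem and Jensen's inequality give $\langle1,Q^M1\rangle\ge\langle1,Q1\rangle^M$. Averaging over $\omega$ and using Jensen's inequality again,
$$\mathbb P(\text{all steps are good})\ge(p_0^2/2)^M=e^{-o(n)}. \tag{11}$$

**Step 2: a ladder.** Given profiles $x^0,\dots,x^l$, group the agents into classes by the values of $(x^0_j,\dots,x^{l-1}_j)$. Let $m_j^l$ be the mean of $x^l$ on the class of $j$, and put $v^l_j=m^l_j(1-m^l_j)$.

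A *ladder* consists of times $0=t_0<\dots<t_k\le M$ and profiles $x^l$ peaked on $\mathcal G_{t_l}$, such that for each $l\ge1$,
$$\bar v^l\le2\delta,\qquad\text{and either }\ \bar v^l\ge\delta\ \text{ or }\ t_l-t_{l-1}=\Delta. \tag{12}$$

If all steps are good, the outputs contain a ladder. To see this, suppose $x^0,\dots,x^{l-1}$ have been chosen, and evaluate $\bar v^l$ on the outputs from time $t_{l-1}$ onwards. It starts at zero. A class of size $N$ with $a$ ones contributes $a(N-a)/N$ to $n\bar v^l$, so one flip changes $\bar v^l$ by at most $1/n$. Each step thus changes it by at most $\delta$. Stop when it first reaches $\delta$, or after $\Delta$ steps if that comes first.

We show that a ladder exists only with probability $e^{-\Omega(n)}$, contradicting (11).

**Step 3: regularity.** With probability $1-e^{-\Omega(n)}$, the following hold simultaneously.

(i) Every profile peaked on some $\mathcal G_t$ has $|\bar x-T|\le\gamma_0$.

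(ii) For every $t$ and every $v\in[0,1]^n$ with $\bar v\ge\delta$, all but $\delta n$ agents have $\sum_{j\in\mathcal N(i)}v_j\ge\delta d/4$ in $\mathcal G_t$.

(iii) For all $l\le k$ and all times $t_0<\dots<t_l$ with $t_l-t_{l-1}=\Delta$, all but $\delta n$ agents have at least $\delta d/4$ *fresh* neighbours. A neighbour at time $t_l$ is fresh if it was not a neighbour at any of $t_0,\dots,t_{l-1}$.

There are only polynomially many choices of times, so it suffices to treat one.

For (i), if $|\bar x-T|>\gamma_0$, then Lemma A.1 puts all but $Cn/d\le\delta n$ margins outside $I_J$. Such an $x$ is not peaked.

For (ii), let $u=\lceil\delta n/5\rceil$. For a fixed set $U$ of size $u$, the numbers $|\mathcal N(j)\cap U|$ with $j\notin U$ are independent. Each is below $ud/(2n)$ with probability at most $e^{-\delta d/40}$. The probability that some $U$ has $u$ such agents $j$ is at most
$$\binom nu^2e^{-u\delta d/40}\le\big((5e/\delta)^2e^{-\delta d/40}\big)^u=e^{-\Omega(n)},$$
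because $\delta d\ge d^{2/5}$. Outside this event, every $U$ of size $u$ satisfies
$$\sum_{i\in U}\sum_{j\in\mathcal N(i)}v_j\ge\frac{ud}{2n}(\delta n-2u)\ge\frac{u\delta d}4.$$
So fewer than $u$ agents violate (ii).

For (iii), each pair is independently fresh with probability at least $(1-kd/n)(1-e^{-\delta})d/n\ge0.6\,\delta d/n$. An agent therefore has too few fresh neighbours with probability at most $e^{-\delta d/C}$. Now apply (6).

**Step 4: one candidate ladder.** Fix times and profiles satisfying (12) and $|\bar x^l-T|\le\gamma_0$ for all $l$. Let $V_i^l$ be the sum, over the neighbours $j$ of $i$ at time $t_l$, of $\bar x^l(1-\bar x^l)$ if $j$ is fresh and of $v_j^l$ otherwise. Let $R_i^l$ be the margin of $i$ under $x^l$ in $\mathcal G_{t_l}$. Define
$$\Phi_i=\sum_{l=1}^k\mathbf 1[V_i^l\ge v_0\delta d]\;f(R_i^l).$$

Call $j$ a *contact* of $i$ if they are adjacent at one of the times $t_0,\dots,t_k$. The set of such times is the contact's *pattern*. Given the list of patterns, the contacts are uniformly chosen distinct agents other than $i$. Replacing them by independent uniform agents changes $\mathbb Ee^{\Phi_i}$ by $o(1)$, uniformly over candidates. This holds because $|\Phi_i|\le k$ and the number of contacts has second moment bounded in $n$.

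In the independent version, reveal all patterns first. At stage $l=0,\dots,k$, reveal $x^0,\dots,x^l$ on every contact that has appeared by time $t_l$. Before stage $l\ge1$ we know $V_i^l$, the degree of $i$ at time $t_l$, and all earlier terms of $\Phi_i$.

Given this information, the values of $x^l$ on the current neighbours are independent Bernoulli variables. Their means are $\bar x^l$ for fresh neighbours and $m_j^l$ for the others, so their total variance is $V_i^l$. Applying (10) stage by stage, and using $k\delta\le2$,
$$\mathbb Ee^{\Phi_i}\le e^{C_1k\delta}+o(1)\le e^{2C_1+1}.$$
The histories of different pairs are independent, so (5) gives
$$\mathbb E\exp\Big(\frac12\sum_i\Phi_i\Big)\le e^{(2C_1+1)n/2}. \tag{13}$$

Suppose now that the candidate is a ladder and that (ii) and (iii) hold. The quantity $V_i^l$ is at least $4v_0\sum_{j\in\mathcal N(i)}v_j^l$. It is also at least $4v_0$ times the number of fresh neighbours. By (12), for each $l$, all but $\delta n$ agents have $V_i^l\ge v_0\delta d$. Since every $x^l$ is peaked and $|f|\le1$,
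$$\sum_i\Phi_i\ge kn\big(C_2\delta\ln(1/\delta)-\delta\big)\ge n\big(C_2\ln(1/\delta)-1\big).$$
By (13) and Markov's inequality, this has probability at most
$$\exp\Big(-\frac n2\big(C_2\ln(1/\delta)-2C_1-2\big)\Big). \tag{14}$$

**Step 5: counting candidates.** There are polynomially many choices of times and $2^n$ choices of $x^0$. For $l\ge1$, the profile $x^l$ is within Hamming distance
$$\sum_j\min(m_j^l,1-m_j^l)\le2n\bar v^l\le4\delta n$$
of a profile that is constant on classes. There are at most $2^{2^k}$ of the latter, a number independent of $n$. So the number of candidates is at most
$$\mathrm{poly}(n)\,2^ne^{knh(4\delta)}\le e^{10n\ln(1/\delta)}.$$
Choose $C_2$ so large that this count times (14) is at most $e^{-n}$. Together with Step 3, a ladder exists with probability $e^{-\Omega(n)}$. This contradicts (11). ∎

### E.3 Proof of Theorem 4.2

For fixed $d$ there are finitely many scales, so w.h.p. the output is peaked at none of them. Let $P_J$ be the fraction of its margins in $I_J$, and put $w_J=J/\sqrt d$. Not being peaked implies
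$$3P_{J/3}\le(1+w_J^{1/10})P_J+Cw_J^{11/10}\ln(1/w_J).$$
Dividing by $w_J=3w_{J/3}$,
$$\frac{P_{J/3}}{w_{J/3}}\le(1+w_J^{1/10})\frac{P_J}{w_J}+Cw_J^{1/20}.$$
At the largest scale, $w_J>1/300$, so $P_J/w_J\le300$. The $w_J$ form a geometric sequence, so $\prod_J(1+w_J^{1/10})$ and $\sum_Jw_J^{1/20}$ are bounded independently of $d$. Iterating gives $P_1\le Cw_1=C/\sqrt d$. Since $I_1=\{0\}$, this is the first claim.

The second claim is trivial if $\theta<C/\sqrt d$. Otherwise (9) gives, w.h.p.,
$$\bar y\le\frac Cd+\frac1{\theta n}\,\mathbb E_{x\sim\mu}|\mathrm{Piv}(x)|.$$
Taking expectations yields $\mathbb E\bar y\le C/(\theta\sqrt d)+o(1)$. By Lemma A.1, w.h.p. $S\le C/d$ whenever $\bar y\le T/2$. Markov's inequality then gives the bound on $\mathbb ES$. ∎

### E.4 Proof of Proposition 4.3

1. An agent's action and trust depend only on the forecasts for her neighbours and on their past actions. By induction on rounds, coordinate $j$ of the round-$t$ sample depends on the graph only through edges with an endpoint within distance $t(D+1)$ of $j$. Adding an edge thus changes only coordinates within that distance of its endpoints. Their expected number is at most $4d^{\,t(D+1)}=o(n)$, so the sampler is stable.

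2. For fixed weights, the expected pivotal fraction given $\mathcal G$ is an average over agents of a $[0,1]$-valued function of the isomorphism type of a ball of fixed radius. The empirical distribution of these types converges in probability, in total variation, to that of the Poisson Galton–Watson tree. So w.h.p. the average is within $o(1)$ of its mean, simultaneously for all weights. Part 1 applies to every sequence of weights, so these means are uniformly at most $C/\sqrt d+o(1)$. The last paragraph of E.3 now applies.

3. Let $F$ have degree $D$ and put $p=d/n$. The $p$-biased Fourier expansion gives
$$\sum_ep(1-p)\,\mathbb E\|F(\mathcal G+e)-F(\mathcal G-e)\|_2^2\le D\,\mathbb E\|F\|_2^2.$$
Adding a random edge therefore changes $F$ by $O(D)$ in expected squared norm. Sample each coordinate by comparing its clipped value with a uniform variable from the seed. By Cauchy–Schwarz, $\Lambda_n=O(\sqrt{nD})=o(n)$. ∎
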